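# Distributed Robust Power Control: A Curvature Dichotomy for Semialgebraic Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** The fixed-point algorithm for robust power control can need order $H$ iterations, where $H$ is the largest noise rise at the optimum. Is this cost inherent in robustness? We answer the question for row-wise uncertainty, when each user knows its own uncertainty set and messages are broadcast. We identify a curvature condition with an index $q$. It holds with $q=2$ for axis-parallel ellipsoids of any size and dimension. Under this condition, one linear system solve multiplies every user's excess power and signal to interference ratio (SIR) shortfall, in decibels, by at most $1-1/q$. This gives a randomized protocol with $qH^{o(1)}$ rounds of one-bit messages when $q$, the number of users and the inverse accuracy are polynomial in $H$. We then prove a converse. For every fixed convex semialgebraic shape without a finite index, some polynomial-size networks whose uncertainty sets are nonnegative linear images of that shape need $H^{\Omega(1)}$ rounds under any protocol. The dependence on $q$ is optimal up to a factor $H^{o(1)}$ for $q\le H$.

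**Keywords** Wireless power control · distributed robust optimization · communication complexity · nonnegative matrices

## 1 Introduction

Distributed robust optimization asks which models of uncertainty can be handled without much coordination among users [1, 2]. For wireless power control, Wu, Yang, Huang, Wang and Chiang [1] gave a fixed-point algorithm for arbitrary row-wise uncertainty sets. They found that it needs more message passing as the sets grow. That tradeoff describes one family of algorithms, and leaves open how much message passing the problem itself requires.

In this paper we allow every randomized broadcast protocol. We measure the load of a network by its largest noise rise $H$, which diverges as the uncertainty sets grow to the limit of feasibility. Our main result is that the shape of the sets decides whether the cost is polynomial in $H$.

Fix a convex semialgebraic shape, and let each user's uncertainty set be a nominal row plus a nonnegative linear image of that shape. Take the number of users and the inverse accuracy to be polynomial in $H$. Theorem 3 shows that exactly one of two things happens.

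- The shape satisfies a Hölder-type inequality, which we call being *$q$-curved*. Then $H^{o(1)}$ rounds of one-bit messages suffice.
- The shape is not $q$-curved for any $q$. Then, for some $c>0$, the worst case needs $H^c$ rounds, even with $H^c$-bit messages and constant accuracy.

Of the three shapes studied in [1], the ellipsoid is of the first kind. The polyhedron and the D-norm are of the second.

The upper bound needs neither a fixed shape nor semialgebraicity. It rests on a simple update: freeze the worst-case channel, solve the resulting nominal problem, and take a geometric mean of the old and new powers. The contraction factor $1-1/q$ is independent of the load and of the number of users.

The lower bound rests on hypothesis testing. A shape that is not curved contains two almost equally bad channels that are statistically far apart. A group of users can run a likelihood-ratio test between them and thereby compute a maximum. Maxima and averages suffice to encode a problem that is inherently sequential.

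Section 2 describes the model and earlier work. Section 3 treats general curved sets. Section 4 specializes to ellipsoids, and also treats running time and the maximal spectral radius. Section 5 proves the dichotomy and the optimality of the dependence on $q$. Section 6 concludes, and the longer proofs are in the appendices.

## 2 Background

### 2.1 The Robust Problem and the Fixed-Point Algorithm

There are $L\ge2$ users and a normalized noise vector $v\succ0$. Row $i$ of the normalized channel matrix lies in a compact set $\mathcal F_i\subset\mathbb R^L_+$ of vectors whose $i$th entry is zero. Let $\mathcal F$ be the set of matrices with such rows. Inequalities, powers and the product $\circ$ of vectors are componentwise, and $\|\cdot\|$ is the maximum norm. Put

$$f_i(p)=\max_{w\in\mathcal F_i}w^{\mathrm T}p,\qquad T(p)=f(p)+v. \tag{1}$$

Given a nominal row $\bar F_i\in\mathcal F_i$, the protection function is $g_i(p)=f_i(p)-\bar F_i^{\mathrm T}p$. The ratio $T_i(p)/p_i$ is user $i$'s target SIR divided by its worst-case SIR. The robust problem is

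$$\text{minimize }\mathbf 1^{\mathrm T}p\quad\text{subject to }p\succeq T(p),\ \ p\succeq0. \tag{2}$$

By [1, Theorem 1], Problem (2) is feasible if and only if $\max_{F\in\mathcal F}\rho(F)<1$. Its solution is then the unique fixed point of $T$, namely

$$p^*=\max_{F\in\mathcal F}(I-F)^{-1}v. \tag{3}$$

In particular, every feasible $p$ satisfies $p\succeq p^*$.

The ratio $p_i^*/v_i$ is the *noise rise* at receiver $i$: worst-case interference plus noise, divided by noise. For $H\ge2$, an instance has *load at most $H$* if it is feasible and $p^*\preceq Hv$. Then $f(p^*)\preceq(1-1/H)p^*$. So the iteration $p\leftarrow T(p)$ of [1, 3, 4], started at zero, reaches relative accuracy $\delta$ in $O(H\log(1/\delta))$ steps. It needs that many in the worst case. Convergence rates of such iterations are studied further in [5, 6].

The equation $p=T(p)$ is also a Bellman equation with horizon $H$. Sampling methods for such equations have running times polynomial in $H$ [7]. Round lower bounds are known when messages travel only between neighbors [8], and for a class of federated Q-learning algorithms [9]. Our bounds concern arbitrary protocols in which everyone hears every message. For the maximal spectral radius, there are polynomial-time methods based on convex optimization [10], and a greedy method with local quadratic convergence on smooth sets [11]. Our rate is global.

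### 2.2 Protocols

User $i$ knows $\mathcal F_i$. All users know $L$, $v$, $H$, the accuracy $\delta\in(0,1/2]$, the class of admissible uncertainty sets, and a shared random string. In each *round*, all users simultaneously broadcast $b$ bits each. A message may depend on everything its sender knows, including all earlier messages. Local computation is free. After the last round each user chooses its own power.

A *$\delta$-solution* is a feasible $p$ with $p\preceq(1+\delta)p^*$. A protocol must produce one with probability at least $2/3$ on every instance in the class.

In [1], SIR measurements under the nominal channel are not charged as messages. Our protocol does not use them. Our lower bounds remain valid if they are free, because the hard instances have $\bar F=0$.

## 3 Robust Power Control with Curved Uncertainty Sets

For $1\le q<\infty$, write $z\,\#\,y=z^{1-1/q}\circ y^{1/q}$ for the weighted geometric mean of two vectors or two numbers. Hölder's inequality says that

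$$w^{\mathrm T}(z\,\#\,y)\le(w^{\mathrm T}z)\,\#\,(w^{\mathrm T}y)\qquad\text{for }w,z,y\succeq0. \tag{4}$$

We ask that the right side, for a single row, bound the left side for all rows.

**Definition 1** *A compact set $\mathcal S\subset\mathbb R^d_+$ with support function $N(z)=\max_{w\in\mathcal S}w^{\mathrm T}z$ is $q$-curved if for every $z\succ0$ there is $w\in\mathcal S$ such that*

$$N(z\,\#\,y)\le(w^{\mathrm T}z)\,\#\,(w^{\mathrm T}y)\qquad\text{for all }y\succeq0. \tag{5}$$

*It is curved if it is $q$-curved for some finite $q$.*

Taking $y=z$ shows that $w$ is a worst-case row at $z$. It is the only one. Indeed, any worst-case row $w'$ satisfies $w'^{\mathrm T}(z\,\#\,y)\le(w^{\mathrm T}z)\,\#\,(w^{\mathrm T}y)$ with equality at $y=z$, and differentiating there gives $w'=w$.

Condition (5) is the tangent form of $q$-concavity with constant one, a classical notion for Banach lattices [12]. A smaller $q$ means a more strongly curved set.

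**Algorithm 1** *Start from $p(0)\succ0$. At step $k$, let $F(k)$ be the matrix of worst-case rows at $p(k)$, and set*

$$y(k)=(I-F(k))^{-1}v,\qquad p(k+1)=p(k)\,\#\,y(k). \tag{6}$$

This is policy iteration [13] with multiplicative damping. A similar damping appears in the Lewis weight iteration of [14].

**Theorem 1** *Suppose that Problem (2) is feasible and every $\mathcal F_i$ is $q$-curved. Then for all $i$ and $k$,*

$$\frac{p_i(k+1)}{p_i^*}\le\left(\frac{p_i(k)}{p_i^*}\right)^{1-1/q},\qquad
\frac{T_i(p(k+1))}{p_i(k+1)}\le\left(\frac{T_i(p(k))}{p_i(k)}\right)^{1-1/q}. \tag{7}$$

*Proof* By (3), $y(k)\preceq p^*$, which gives the first inequality. Write $p=p(k)$ and $F=F(k)$. For every $y\succeq0$, (5) and then (4) give

$$T(p\,\#\,y)\preceq(Fp)\,\#\,(Fy)+v\preceq(Fp+v)\,\#\,(Fy+v)=T(p)\,\#\,(Fy+v). \tag{8}$$

For $y=y(k)$ we have $Fy+v=y$. Dividing by $p\,\#\,y$ gives the second inequality. ∎

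*Remark 1* If $p(0)$ is feasible, then every iterate is feasible, and the largest excess power in decibels shrinks by the factor $1-1/q$ at each step.

Solving (6) by the usual distributed iteration would again take order $H$ steps. The following tool avoids this. Throughout, write

$$\Gamma(H,\Lambda)=\Lambda^{O(1)}\exp\big(O(\sqrt{\log H\,\log\Lambda})\big),$$

with absolute implied constants.

**Proposition 1** *Let $F\succeq0$ satisfy $\rho(F)<1$ and $y=(I-F)^{-1}\mathbf 1\preceq H\mathbf 1$, and let user $i$ know row $i$ of $F$. Let $0<\xi\le1/2$. In $\Gamma(H,\log(LH/\xi))$ rounds of one-bit messages, the users can compute a common vector $\tilde y$ such that $\|\tilde y-y\|\le\xi$ with probability at least $1-\xi$.*

*Proof* See Appendix A.

**Theorem 2** *Let $\Lambda=\log(qLH/\delta)$. If the load is at most $H$ and every $\mathcal F_i$ is $q$-curved, a $\delta$-solution can be found in $q\,\Gamma(H,\Lambda)$ rounds of one-bit messages. This is $qH^{o(1)}$ when $q$, $L$ and $1/\delta$ are polynomial in $H$.*

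*Proof* Rescaling coordinates preserves (5), so assume $v=\mathbf 1$. Put $\epsilon=\delta/3$ and run Algorithm 1 from $p(0)=\mathbf 1$, with each $y(k)$ approximated as follows.

Every $F\in\mathcal F$ has $\|F\|\le H$, because $F\mathbf 1\preceq Fp^*\preceq p^*$. Apply Proposition 1 to $F(k)$ with $\xi\le\epsilon/(6H)$. The result satisfies $\|(I-F(k))\tilde y-\mathbf 1\|\le\epsilon/3$. Hence $\hat y=\tilde y/(1-\epsilon/3)$ satisfies

$$F(k)\hat y+\mathbf 1\preceq\hat y,\qquad \mathbf 1\preceq\hat y\preceq(1+\epsilon)p^*.$$

Use $\hat y$ in place of $y(k)$. All users then know $p(k+1)$, and each can find its next worst-case row.

By induction, $p(k)\preceq(1+\epsilon)p^*\preceq2H\mathbf 1$. By (8), the second inequality in (7) still holds. Initially $T(\mathbf 1)\preceq p^*\preceq H\mathbf 1$. After $O(q\log(H/\delta))$ steps we therefore reach a vector $p$ with

$$f(p)+\mathbf 1\preceq\Big(1+\frac{\epsilon}{2H}\Big)p\preceq p+\epsilon\mathbf 1.$$

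So $p/(1-\epsilon)$ is feasible, and it is at most $(1+\delta)p^*$. Choosing $\xi=(\delta/(qH))^{C}$ for a large constant $C$ makes the total failure probability less than $1/3$. ∎

## 4 Ellipsoids and Other Curved Sets

### 4.1 Curvature of Common Models

Curvature can be checked locally.

**Lemma 1** *Let $\kappa\ge0$. Suppose that at every $z\succ0$ some worst-case row $w\in\mathcal S$ satisfies*

$$N(z\circ(\mathbf 1+e))\le w^{\mathrm T}(z\circ(\mathbf 1+e))+\frac\kappa2\sum_jw_jz_je_j^2+o(\|e\|^2)\quad\text{as }e\to0. \tag{9}$$

*Then $\mathcal S$ is $(1+\kappa)$-curved.*

*Proof* See Appendix B.

**Proposition 2** *Let $\bar F_i\succeq0$, and let $W$ be a nonnegative $d\times L$ matrix.*

1. *If $\mathcal S$ is $q$-curved, so is $\{\bar F_i+W^{\mathrm T}s:s\in\mathcal S\}$.*
2. *The protection function $\|Wp\|_q$ comes from a $q$-curved set.*
3. *If $Q$ is positive semidefinite with nonnegative entries, the protection function $\sqrt{p^{\mathrm T}Qp}$ comes from a $2$-curved set.*
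4. *Let $Q=DRD$, where $D=\operatorname{diag}(\sigma)$, $0\preceq\sigma\preceq\bar F_i/2$, and $R$ is positive definite with unit diagonal and condition number $\chi$. Then the ellipsoid $\{\bar F_i+Q^{1/2}u:\|u\|_2\le1\}$ is $(1+\sqrt\chi)$-curved.*

*Proof* 1) By compactness, (5) extends to all $z\succeq0$. Given $z\succ0$, let $s\in\mathcal S$ be the row that it provides at $Wz$. By (4), $W(z\,\#\,y)\preceq(Wz)\,\#\,(Wy)$. Hence

$$N(W(z\,\#\,y))\le(s^{\mathrm T}Wz)\,\#\,(s^{\mathrm T}Wy).$$

Add the nominal term and apply (4) again.

2) For $N=\|\cdot\|_q$, (5) holds with equality for $w=z^{q-1}/\|z\|_q^{q-1}$. Now apply part 1.

3) Assume $Q\ne0$. The worst-case perturbation at $z\succ0$ is $w=Qz/\sqrt{z^{\mathrm T}Qz}\succeq0$. So we may restrict the ellipsoid to nonnegative perturbations. For $x=\sqrt{z\circ y}$ we have $x_jx_k\le(z_jy_k+z_ky_j)/2$. Therefore

$$x^{\mathrm T}Qx\le z^{\mathrm T}Qy=(w^{\mathrm T}z)(w^{\mathrm T}y).$$

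Part 1 adds the nominal row.

4) Assume $\sigma\ne0$, and let $g=\sqrt{z^{\mathrm T}Qz}\ge\sqrt{\lambda_{\min}(R)}\,\|Dz\|_2$. The worst-case row $w=\bar F_i+Qz/g$ satisfies $w\succeq\sigma$, since $|(Qz)_j|\le\sigma_jg$. The Hessian of the support function is at most $Q/g$ as a quadratic form. Each row of $R$ has Euclidean norm at most $\sqrt{\lambda_{\max}(R)}$. Thus

$$\frac{(z\circ e)^{\mathrm T}Q(z\circ e)}{g}\le\frac1g\sum_je_j^2z_j\sum_k|Q_{jk}|z_k\le\sqrt\chi\sum_j\sigma_jz_je_j^2\le\sqrt\chi\sum_jw_jz_je_j^2,$$

and Lemma 1 applies. ∎

Part 3 covers the balls of [1, Section 4]. It also covers a separate, privately known error radius on every link. In that case the users are no longer coupled through a single global parameter.

### 4.2 Running Time and the Maximal Spectral Radius

We use the solver of [15], combined with [16, Theorem 42], in the following special case. Let $P\succeq0$ have zero diagonal, at most $E\ge L$ nonzero entries, and row sums at most $1-1/H$. Then a vector $x$ with $\|(I-P)x-c\|_2\le\xi\|c\|_2$ can be computed with high probability in time $E\log^{O(1)}(LH/\xi)$. We count real arithmetic operations, including powers.

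**Corollary 1** *Suppose that every $\mathcal F_i$ is $q$-curved, and that the worst-case matrix at any $p\succ0$ can be listed in time $E\ge L$. The following hold with probability at least $2/3$.*

1. *If the load is at most $H$, a $\delta$-solution can be computed in time $qE\log^{O(1)}(qLH/\delta)$.*
2. *Let $\rho^*=\max_{F\in\mathcal F}\rho(F)$ lie in $[1/U,U]$ for a given $U$. Suppose that every $F\in\mathcal F$ has a positive Perron vector whose entries differ by a factor of at most $U$. Then $\rho^*$ can be computed within a factor $(1+\delta)^2$ in time $qE\log^{O(1)}(qLU/\delta)$.*

*Proof* Appendix A.3 reduces each linear system in the proof of Theorem 2 to polylogarithmically many systems of the above kind. This proves part 1.

For part 2, given $s>0$, run that algorithm on $\mathcal F/s$ with $v=\mathbf 1$ and $H=2U/\delta$. Stop at its time bound and test the output for feasibility. A feasible output certifies $\rho^*<s$.

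Conversely, let $s\ge(1+\delta)\rho^*$. If $x$ is the Perron vector of $F\in\mathcal F$ with smallest entry one, then

$$(I-F/s)^{-1}\mathbf 1\preceq\frac{x}{1-\rho(F)/s}\preceq H\mathbf 1.$$

By (3) the load is at most $H$, so the test succeeds with probability at least $2/3$. Repetition and bisection on $\log s$ complete the proof. ∎

For axis-parallel ellipsoids, $q=2$ and $E$ is proportional to the input size. Under the stated conditions, the second-order cone program of [1] and the maximal spectral radius asked for in [1, Section 7] can therefore both be approximated to high accuracy in nearly linear time.

## 5 Uncertainty Sets That Are Not Curved

A *shape* is a compact convex set $\mathcal S\subset\mathbb R_+^d$ containing $0$, with support function $N$. An instance *has shape $\mathcal S$* if

$$\mathcal F_i=\{\bar F_i+W_i^{\mathrm T}s:s\in\mathcal S\},\qquad\text{so that}\qquad g_i(p)=N(W_ip), \tag{10}$$

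where $\bar F_i$ and $W_i$ are nonnegative and known to user $i$. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

**Theorem 3** *For every semialgebraic shape $\mathcal S\subset\mathbb R^d_+$, exactly one of the following holds.*

1. *$\mathcal S$ is curved. Then instances of shape $\mathcal S$ and load at most $H$ can be solved in $H^{o(1)}$ rounds of one-bit messages, whenever $L$ and $1/\delta$ are polynomial in $H$.*
2. *$\mathcal S$ is not curved. Then there is $c>0$ such that, for all large $H$ and some $L\le H^{d+1}$, every protocol for instances of shape $\mathcal S$ and load at most $H$ needs more than $H^c$ rounds when $\delta=1/4$ and $b\le H^c$.*

Part 1 follows from Theorem 2 and Proposition 2. Sections 5.1 and 5.2 prove part 2.

### 5.1 Networks of Gates

The hard instances have $v=\mathbf 1$ and $\bar F=0$. Write $x=2p^*/H$.

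Two users $i,i'$ have $f_i(p)=(1-1/H)p_{i'}$ and $f_{i'}(p)=(1-1/H)p_i$. They form the *high source*, with value $x=2$. Two others are paired in the same way with gain $1-2/H$. They form the *low source*, with value $x=1$.

Every remaining user is a *gate*. It has $f_i=(1-2/H)G_i$, where $G_i$ is a support function with $G_i(\mathbf 1)=1$. The map $T$ is then a contraction that preserves $[H/2,H]^L$. So the load is at most $H$, and $x\in[1,2]^L$. Every gate satisfies

$$x_i=\frac2H+\Big(1-\frac2H\Big)G_i(x),\qquad\text{hence}\qquad G_i(x)-\frac2H\le x_i\le G_i(x). \tag{11}$$

Every shape other than $\{0\}$ provides all nonnegative linear functions, since $W=\mathbf 1w^{\mathrm T}/N(\mathbf 1)$ gives $N(Wp)=w^{\mathrm T}p$. In particular it provides the sources, copies and averages.

An *$M$-selector with loss $\lambda$* is a family of subnetworks of gates, one for each $S\subset\{1,\dots,M\}$, with inputs $x_1,\dots,x_M$ and one output. We require two properties:

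- The subnetworks differ only in the data of a single user.
- In any network of gates containing the subnetwork, the output lies in $[Y-\lambda,Y]$, where $Y=\max(\{1\}\cup\{x_a:a\in S\})$.

**Proposition 3** *Let $K,b\ge1$ and $H\ge100K$. Let $r\ge100\max\{K,b\}$ be prime, and put $M=r^6$. Suppose there is an $M$-selector with loss $1/(20K)$ and $n_0$ users. Then sources, averages and these selectors form a family of networks with $O(K(M+r^2n_0))$ users, on which no protocol with $K$ rounds of $b$-bit messages finds a $1/4$-solution.*

*Proof* See Appendix C.

### 5.2 From a Flat Spot to a Selector

Let $\mathcal S\ne\{0\}$. A *triple* consists of a vector $z\succ0$, a worst-case row $w\in\mathcal S$ at $z$, and a nonzero row $w'\in\mathcal S$. Define

$$\mu=\frac{w\circ z}{w^{\mathrm T}z},\qquad
\mu'=\frac{w'\circ z}{w'^{\mathrm T}z},\qquad
\Delta=1-\frac{w'^{\mathrm T}z}{N(z)},\qquad
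h=1-\sum_j\sqrt{\mu_j\mu'_j}. \tag{12}$$

The probability vectors $\mu$ and $\mu'$ give each coordinate's share of the interference. The number $h$ is their squared Hellinger distance. The deficit $\Delta$ measures how far $w'$ is from being worst.

**Lemma 2** *If $0<\eta\le1$ and every triple has $\Delta\ge\eta h$, then $\mathcal S$ is $(1+16/\eta)$-curved.*

*Proof* Fix $z$ and $w$. Let $\|e\|\le\eta/8$, and let $w'$ be a worst-case row at $z\circ(\mathbf 1+e)$. Put $V=\sum_j\mu_je_j^2$ and $u=\sqrt{\mu'}-\sqrt\mu$. Then $\|u\|_2^2=2h$ and $\mu'-\mu=2\sqrt\mu\circ u+u\circ u$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}
\frac{N(z\circ(\mathbf 1+e))}{N(z)}-(1+\mu^{\mathrm T}e)
&=(\mu'-\mu)^{\mathrm T}e-\Delta(1+\mu'^{\mathrm T}e)\\
&\le2\sqrt{2hV}+2h\|e\|-\frac{\eta h}2\\
&\le2\sqrt{2hV}-\frac{\eta h}4\ \le\ \frac{8V}\eta .
\end{aligned}$$

This is (9) with $\kappa=16/\eta$. ∎

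**Lemma 3** *Let $\mathcal S$ be a semialgebraic shape that is not curved. There is $\alpha\in(0,1/4]$ such that, for all large $H$, at most $H^d$ gates of shape $\mathcal S$ form a subnetwork with two inputs $x',x''$ and output in*

$$[\max\{x',x''\}-H^{-\alpha},\ \max\{x',x''\}].$$

*Proof* For $0<\eta\le1$, let $\psi(\eta)$ be the supremum of $h$ over triples with $\Delta<\eta h$. Such triples exist by Lemma 2, so $\psi(\eta)>0$. By the Tarski–Seidenberg theorem, $\psi$ is semialgebraic. A semialgebraic function of one variable is polynomially bounded at infinity [17, Section 2.6]. Applying this to $1/\psi(1/t)$ gives $a>0$ with $\psi(\eta)>\eta^a$ for all small $\eta$.

Take $\eta=H^{-1/(a+2)}$ and a triple with $h\ge\eta^a$ and $\Delta\le\eta h$. Put $n=\lceil\ln(1/\eta)/h\rceil$. For large $H$ we have $n\le\eta^{-a-1}=\eta H$.

For each $k\in\mathbb Z_+^d$ with $\sum_jk_j<n$, create a gate with

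$$G_k(x)=N\big(z\circ(x_{k+e_1},\dots,x_{k+e_d})\big)/N(z),$$

where $e_1,\dots,e_d$ are the unit vectors. There are at most $n^d\le H^d$ gates. When $\sum_jk_j=n$, the symbol $x_k$ stands for an input. It is $x'$ if $\prod_j\mu_j^{k_j}\ge\prod_j(\mu'_j)^{k_j}$, and $x''$ otherwise. The output is the gate $k=0$. By (11), it is at most $\max\{x',x''\}$.

For the lower bound, the rows $w$ and $w'$ give

$$G_k(x)\ge\sum_j\mu_jx_{k+e_j},\qquad G_k(x)\ge\sum_j\mu'_jx_{k+e_j}-2\Delta. \tag{13}$$

Start at $k=0$ and add $n$ independent unit vectors drawn from $\mu$. This walk ends at the input $x''$ with probability at most

$$\sum_{j_1,\dots,j_n}\ \prod_{t=1}^n\sqrt{\mu_{j_t}\mu'_{j_t}}=(1-h)^n\le\eta.$$

The same bound holds for the probability that the walk drawn from $\mu'$ ends at $x'$. Iterate (11) and (13) along each walk, and use $|x'-x''|\le1$. The output is at least

$$\max\{x',x''\}-\eta-2n\Delta-\frac{2n}H\ \ge\ \max\{x',x''\}-\eta\big(5+2\ln(1/\eta)\big).$$

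For large $H$ the loss is at most $\sqrt\eta$. So $\alpha=1/(2a+4)$ works. ∎

*Proof of Theorem 3, part 2* Put $\epsilon=H^{-\alpha}$, so that $2/H\le\epsilon$ for large $H$. We build an $M$-selector with output $x_o$ by using feedback.

For $a=1,\dots,M$, let $u_a$ be the output of the subnetwork of Lemma 3 with inputs $x_o$ and $x_a$. Let $u_0$ be a gate that copies $x_o$. The output gate is the average

$$G_o=\frac1M\sum_{a\in S}u_a+\Big(1-\frac{|S|}M\Big)u_0.$$

Only this gate depends on $S$.

By (11), $x_o\le2/H+(1-2/H)\max\{x_o,Y\}$. Since $Y\ge1$, this forces $x_o\le Y$. If $S$ is empty, then $x_o=Y=1$. Otherwise all the $u_a$ are at least $x_o-\epsilon$, and one with $a\in S$ is at least $Y-\epsilon$. Hence

$$x_o\ge\Big(1-\frac1M\Big)x_o+\frac YM-2\epsilon,\qquad\text{that is,}\qquad x_o\ge Y-2M\epsilon.$$

Choose a prime $r\in[\epsilon^{-1/8}/2,\ \epsilon^{-1/8}]$, and put $M=r^6$ and $K=b=\lfloor r/100\rfloor$. The loss is at most $2r^{-2}\le1/(20K)$, so Proposition 3 applies. The number of users is $O(r^9H^d)$, which is at most $H^{d+1}$ for large $H$. The claim follows with $c=\alpha/9$. ∎

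*Remark 2* A curved set has a unique worst-case row at every $z\succ0$. A polytope is therefore curved only if one vertex is worst at every $z\succ0$, as for a box. The shapes behind [1, Sections 5 and 6] have as support functions the sum of the $k$ largest of $d$ coordinates. For $1\le k<d$ they fall under part 2.

*Remark 3* Uniqueness of the worst-case row is not enough. Let $\mathcal S$ be the convex hull of $0$ and the arc $(1+t-t^4,\,1-t-t^4)$, $|t|\le1/2$. Its worst-case row is unique at every $z\succ0$. However, $N(1+s,1-s)-2$ has order $|s|^{4/3}$, whereas (5) would make it $O(s^2)$. This shape also falls under part 2.

### 5.3 Robustness-Distributiveness Tradeoff

Among curved sets, the index $q$ gives the cost quantitatively.

**Theorem 4** *Consider instances of load at most $H$ with protection functions $\|W_ip\|_q$, where $W_i$ is nonnegative with any number of rows. Let*

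$$K=\left\lfloor\min\left\{\frac H{100},\ \frac q{400\ln(200Hb)}\right\}\right\rfloor.$$

*If $K\ge1$, then for some $L=O(K\max\{K,b\}^6)$, no protocol finds a $1/4$-solution in $K$ rounds of $b$-bit messages.*

*Proof* Choose a prime $r$ between $100\max\{K,b\}$ and $200\max\{K,b\}$, and put $M=r^6$. The single gate

$$G(x)=\Big(\frac1M\sum_{a\in S}x_a^q+\Big(1-\frac{|S|}M\Big)x_{\mathrm{low}}^q\Big)^{1/q}$$

satisfies $M^{-1/q}Y\le G(x)\le Y$. By (11), it is a selector with loss at most $12(\ln r)/q+2/H\le1/(20K)$. Apply Proposition 3. ∎

For example, let $q=H^\theta$ with $0<\theta\le1$, and let $\delta=1/4$, $L\le H^8$ and $1\le b\le H$. By Theorems 2 and 4, the optimal worst-case number of rounds for $q$-curved sets is $H^{\theta+o(1)}$.

## 6 Concluding remarks

For a fixed semialgebraic shape and networks of polynomial size, curvature is necessary and sufficient for the number of message passing rounds to be subpolynomial in the load. Enlarging a curved set about its nominal row does not change its index. Size enters Theorem 2 only through the subpolynomial factor, so the slowdown found for ellipsoids in [1] can largely be avoided.

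These results are asymptotic and worst-case. Algorithm 1 is simple, but the protocol of Proposition 1 has large constants and heavy local computation. Any better distributed linear solver can replace it. The hard networks are not derived from a path-loss model, and we have not determined the best exponent $c$ for a given shape.

## A Proof of Proposition 1

The proof combines precision sampling [18] and the Count-Min sketch [19] with variance reduction as in [7]. The recursion is in the spirit of [20], and the final rescaling follows the idea of [21]. A nonnegative matrix is *substochastic* if its row sums are at most one.

### A.1 Sampling rows from products

**Lemma 4** *Let $0<\epsilon,\varphi\le1/2$ and $\ell=\log(L/(\epsilon\varphi))$. There is a random $L\times m$ matrix $S$, with $m=O(\ell^3/\epsilon^3)$ and entries in $[0,\lceil8L/\epsilon\rceil]$, and a decoder with the following property. Fix a substochastic matrix $R$ and a vector $x$. With probability at least $1-\varphi$, given $S$ and any matrix within $\epsilon/8$ of $RS$ entrywise, the decoder returns a matrix $\hat R\succeq0$ with*

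$$\|\hat R\|\le1+\epsilon,\qquad\|(\hat R-R)x\|\le\epsilon\|x\|.$$

*The decoder does not use $x$.*

*Proof* Put $\epsilon'=\epsilon/8$ and $n=\lceil L/\epsilon'\rceil$. One *trial* draws $u_1,\dots,u_L$ independently and uniformly from $\{1/n,2/n,\dots,1\}$. It also draws $O(\ell)$ independent random assignments of the indices to $O(\ell/\epsilon)$ buckets. Each bucket contributes a column of $S$, with entry $1/u_j$ for each index $j$ in the bucket and zeros elsewhere. We use $s=O(\ell/\epsilon^2)$ independent trials.

For a row $w$ of $R$, put $z_j=w_j/u_j$. The corresponding row of $RS$ lists the bucket sums of $z$. Let $\tilde z_j$ be the smallest reported sum among the buckets that contain $j$.

The sum $\sum_j\min\{z_j,1\}$ has mean at most $1+\ln n$. By a Chernoff bound it is $O(\ell)$ except with probability $e^{-C\ell}$, for any desired constant $C$. Given this, Markov's inequality shows that in each assignment, with probability at least $1/2$, the other indices in $j$'s bucket contribute less than $\epsilon'$. A union bound gives $|\tilde z_j-z_j|\le2\epsilon'$ for all indices, rows and trials, except with probability $\varphi/2$.

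Mark $j$ if $\tilde z_j\ge1$. The marked set lies between

$$\{j:u_j\le w_j/(1+2\epsilon')\}\quad\text{and}\quad\{j:u_j\le w_j/(1-2\epsilon')\}.$$

Let $\hat R_{ij}$ be the fraction of trials in which $j$ is marked for row $i$.

For fixed $y\in[0,1]^L$, the number $s(\hat Ry)_i$ lies between two sums of independent $[0,1]$ variables. The lower sum has mean at least $s(w^{\mathrm T}y-3\epsilon')$. The upper sum has mean at most $s(w^{\mathrm T}y+3\epsilon')$. Bernstein's inequality gives $|(\hat Ry)_i-w^{\mathrm T}y|\le4\epsilon'$, except with probability $\varphi/(6L)$. Apply this to $\mathbf 1$ and to the positive and negative parts of $x/\|x\|$. ∎

### A.2 Diagonally dominant systems

**Lemma 5** *Let $P\succeq0$ have row sums at most $1-1/H$, and let user $i$ know row $i$. Let $c\in[-1,1]^L$ be known to all users. Let $0<\xi\le1/2$ and $\Lambda=\log(LH/\xi)$. In $\Gamma(H,\Lambda)$ one-bit rounds, the users can compute $(I-P)^{-1}c$ within $\xi$, with probability at least $1-\xi$.*

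*Proof* Let $B=C_0\Lambda\exp(\sqrt{\log H\log\Lambda})$, where $C_0$ is a large constant. Put $\beta=1/B$, $n=\lceil\log H/\log B\rceil$ and $\lambda=\beta^n$, so that $1/(BH)\le\lambda\le1/H$. Define

$$R_0=\frac P{1-\lambda},\qquad R_{k+1}=\beta\big(I-(1-\beta)R_k\big)^{-1}R_k.$$

By induction these matrices are substochastic, and $R_k=\beta^k(I-(1-\beta^k)R_0)^{-1}R_0$. Hence

$$(I-P)^{-1}=I+\frac{1-\lambda}\lambda R_n. \tag{14}$$

A *level-$k$ solver* consists of a randomized set-up phase and a query routine that is deterministic once the set-up is fixed. For each fixed $y\in[-1,1]^L$, the routine must return $R_ky$ within $\tau_k=(5B)^k\tau_0$, except with probability $\varphi_k$ over the set-up.

Take $\tau_0=(LBH/\xi)^{-C_1}$ with $C_1$ a large constant. Since $(5B)^n\le(BH)^2$, all the $\tau_k$ are then as small as required below. At level $0$, each user broadcasts its entry of $R_0y$ using $O(\Lambda)$ bits. We call this one *product*. There is no set-up, and $\varphi_0=0$.

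*Set-up at level $k+1$.* Let $t_0=\lceil\log_2(1/\tau_0)\rceil=O(\Lambda)$. Independently for $t=1,\dots,t_0$, set up two level-$k$ solvers $\omega_t$ and $\omega_t'$. Draw $S_t$ from Lemma 4 with $\epsilon=\beta/4$ and a failure probability $\varphi$ chosen below. Apply $\omega_t'$ to the $m$ columns of $S_t$, rescaled into $[0,1]^L$, and decode a matrix $\hat R_t$. The columns are independent of $\omega'_t$. So all $m$ answers are accurate enough for Lemma 4, except with probability $m\varphi_k$.

*Query at level $k+1$.* The vector $x=R_{k+1}y$ solves $x=R_k(\beta y+(1-\beta)x)$. Start from $x_0=0$. At step $t$, use $\omega_t$ to approximate the residual

$$d_t=R_k\big(\beta y+(1-\beta)x_{t-1}\big)-x_{t-1}.$$

Call the approximation $\tilde d_t$. Let $x_t$ be $x_{t-1}+(I-(1-\beta)\hat R_t)^{-1}\tilde d_t$, clipped to $[-1,1]^L$. If $\|\hat R_t\|>1+\beta/4$, the step fails and we keep $x_{t-1}$.

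Put $e_t=x-x_t$. Before clipping, the new error is

$$\big(I-(1-\beta)\hat R_t\big)^{-1}\Big((1-\beta)(R_k-\hat R_t)e_{t-1}+d_t-\tilde d_t\Big).$$

The vector $x_{t-1}$ is independent of $\omega_t$, $\omega'_t$ and $S_t$, so their guarantees for fixed vectors apply. When they hold, the inverse has norm at most $2B$. Clipping does not increase the error. Therefore

$$\|e_t\|\le\tfrac12\|e_{t-1}\|+2B\tau_k,\qquad\text{and so}\qquad\|e_{t_0}\|\le5B\tau_k=\tau_{k+1}.$$

*Failure probability.* We have $\varphi_{k+1}\le t_0((m+1)\varphi_k+\varphi)$, so $\varphi_n\le(t_0(m+2))^n\varphi$. Take $\varphi=\xi(BH)^{-8}$. Then $m=O((\Lambda+\log B)^3B^3)$, and $t_0(m+2)\le B^8$ for large $C_0$. Since $B^n\le BH$, we get $\varphi_n\le\xi$.

*Cost.* A level-$k$ query uses $t_0^k$ products. The number $a_k$ of products in the set-up satisfies $a_0=0$ and $a_{k+1}=t_0(2a_k+mt_0^k)$. Thus $a_k=m(2^k-1)t_0^k$. The total number of one-bit rounds is

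$$O\big(\Lambda\,m\,(2t_0)^n\big)=B^3\Lambda^{O(1)}\,O(\Lambda)^{\log H/\log B}=\Gamma(H,\Lambda).$$

By (14), one level-$n$ query gives the result with error at most $BH\tau_n\le\xi$. ∎

### A.3 Rescaling

Let $F$ and $y$ be as in Proposition 1, and let $\Lambda=\log(LH/\xi)$. Put $J=\max\{2,\lceil\log_2H\rceil\}$, $\gamma_j=1-2^{-j}$ and $G=F/\gamma_J$.

Since $Fy=y-\mathbf 1\preceq(1-1/H)y$, we have $Gy\preceq y$. So $G$ has norm at most one for the weighted norm $\|x\|_y=\max_i|x_i|/y_i$. Also $\|G\|\le H$.

For $2\le j\le J$, let $y^{(j)}=(I-\gamma_jG)^{-1}\mathbf 1$. Then $\mathbf 1\preceq y^{(j)}\preceq y^{(J)}=y$. We compute these vectors in turn, each within $\xi/(4H)$. The first takes $O(\Lambda)$ rounded steps of $x\leftarrow\gamma_2Gx+\mathbf 1$.

Let $u$ be the approximation of $y^{(j)}$, where $2\le j<J$, and let $U=\operatorname{diag}(u)$. Then $u\succeq\frac12\mathbf 1$ and $u-\gamma_jGu\succeq\frac12\mathbf 1$. So the matrix $P=\gamma_{j-1}U^{-1}GU$ has row sums at most

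$$\gamma_{j-1}/\gamma_j\le1-2^{-j}\le1-1/H,$$

and user $i$ knows its $i$th row. Lemma 5 therefore lets us apply $(I-\gamma_{j-1}G)^{-1}=U(I-P)^{-1}U^{-1}$.

With $\theta=\gamma_{j-1}/\gamma_{j+1}$, the vector $y^{(j+1)}$ is the fixed point of

$$x\mapsto(I-\gamma_{j-1}G)^{-1}\big(\theta\mathbf 1+(1-\theta)x\big).$$

In $\|\cdot\|_y$ this map has Lipschitz constant at most

$$\frac{1-\theta}{1-\gamma_{j-1}}=\frac3{4\gamma_{j+1}}\le\frac67.$$

So $O(\Lambda)$ iterations from zero suffice. The norms weighted by $\mathbf 1$, $u$ and $y$ agree within factors $H^{O(1)}$. It is therefore enough to run each iteration with error and failure probability $(\xi/(LH))^{C}$, for a large constant $C$, using fresh randomness. In total we make $O(\Lambda^2)$ calls to Lemma 5. ∎

## B Proof of Lemma 1

Let $q=1+\kappa$ and $\phi(u)=N(u^{1/q})$ for $u\succ0$. Fix $u$ and a direction $s$. Put $z=u^{1/q}$ and $e_j=s_j/(qu_j)$. Then

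$$(u+ts)^{1/q}=z\circ\Big(\mathbf 1+te-\frac\kappa2t^2\,e\circ e+O(t^3)\Big).$$

On substituting into (9), the terms of order $t^2$ cancel:

$$\phi(u+ts)\le\phi(u)+t\sum_jw_jz_je_j+o(t^2). \tag{15}$$

We claim that $\phi$ is concave. Otherwise, on some segment parametrized by $t$ and for some $\epsilon>0$, the function $\phi-\epsilon t^2$ minus a suitable affine function has an interior minimum. At that point the symmetric second differences of $\phi$ with step $t$ are at least $2\epsilon t^2$. This contradicts (15).

Concavity and (15) give $\phi(u+s)\le\phi(u)+\sum_jw_jz_je_j$ whenever $u+s\succ0$. Taking $u+s=z^{q-1}\circ y$ with $y\succ0$ yields

$$N(z\,\#\,y)\le\Big(1-\frac1q\Big)w^{\mathrm T}z+\frac1q\,w^{\mathrm T}y.$$

This is (5) when $w^{\mathrm T}y=w^{\mathrm T}z$. The general case follows by homogeneity in $y$ and continuity. ∎

## C Proof of Proposition 3

We use a version of the pointer chasing argument of Nisan and Wigderson [22], and include its proof.

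**Lemma 6** *Party $0$ holds a uniform $a_0\in\{1,\dots,M\}$. For $k=1,\dots,K$, party $k$ holds a uniform map $\pi_k$ from $\{1,\dots,M\}$ to itself. All inputs are independent, and $a_k=\pi_k(a_{k-1})$. Suppose that there are $K$ simultaneous broadcast rounds, and that each party $k\ge1$ sends $C$ bits in total. Then any guess of $a_K$ from the messages and the shared random string is correct with probability at most $1/M+K\sqrt{C/M}$.*

*Proof* Fix the random string. Let $V_k$ consist of the messages of the first $k$ rounds and the inputs of parties $0,\dots,k-1$. Let $\epsilon_k$ be the expected total variation distance from uniform of the law of $a_k$ given $V_k$. Thus $\epsilon_0=0$.

Let $V_k'$ be $V_k$ together with the round-$(k+1)$ messages of parties $k+1,\dots,K$. Fixing messages restricts each party's input separately, so the inputs are independent given $V_k$, and also given $V_k'$. Hence, given $V_k'$, the pointer $a_k$ has the same law as given $V_k$, and it is independent of $\pi_{k+1}$. Moreover, $V_{k+1}$ carries the same information as $V_k'$ together with the input of party $k$.

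Let $D(a)\in[0,1]$ be the distance from uniform of the law of $\pi_{k+1}(a)$ given $V_k'$. It follows that

$$\epsilon_{k+1}=\mathbb E\,D(a_k)\le\epsilon_k+\frac1M\sum_a\mathbb E\,D(a).$$

Given all other inputs, $V_k'$ is determined by the messages of party $k+1$. Its mutual information with $\pi_{k+1}$ is therefore at most $C$ bits. The values $\pi_{k+1}(a)$ are independent, so their mutual informations with $V_k'$ sum to at most $C$. The inequalities of Pinsker and Jensen give $\epsilon_{k+1}\le\epsilon_k+\sqrt{C/M}$.

The guess is a function of $V_K$, so it is correct with probability at most $1/M+\epsilon_K$. ∎

*The network.* Identify $\{1,\dots,M\}$ with the polynomials of degree at most $5$ over the field $\mathbb F_r$. For $k=0,\dots,K$, layer $k$ has a gate $x_{k,a}$ for each polynomial $a$. In layer $0$, this gate copies the high source if $a=a_0$, and the low source otherwise.

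For $k\ge1$ and $(s,t)\in\mathbb F_r^2$, let $z_{k,s,t}$ be the output of a selector on the gates of layer $k-1$, with the set

$$S=\{a:\text{the polynomial }\pi_k(a)\text{ takes the value }t\text{ at }s\}.$$

The gate $x_{k,a}$ averages $z_{k,s,a(s)}$ over $s\in\mathbb F_r$. The network has $O(K(M+r^2n_0))$ users.

*The optimal powers.* The set of selector $(k,s,t)$ contains $a_{k-1}$ exactly when $t=a_k(s)$. So every selector averaged by $x_{k,a_k}$ has $a_{k-1}$ in its set, and

$$x_{k,a_k}\ge x_{k-1,a_{k-1}}-\frac1{20K}-\frac2H.$$

A polynomial $a\ne a_k$ agrees with $a_k$ in at most five points. Since all values lie in $[1,2]$,

$$x_{k,a}\le\max_{a'\ne a_{k-1}}x_{k-1,a'}+\frac5r.$$

Using $H\ge100K$ and $r\ge100K$, we obtain $x_{K,a_K}\ge1.9$, and $x_{K,a}\le1.05$ for $a\ne a_K$. In any $1/4$-solution, the gate $a_K$ therefore has the strictly largest power in layer $K$.

*The contradiction.* The gates $x_{K,a}$ have the same data in every instance. Their chosen powers depend only on the messages and the shared random string. A correct protocol thus yields a guess of $a_K$ that is right with probability at least $2/3$.

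Let party $0$ simulate layer $0$. Let party $k\ge1$ simulate the $r^2$ users whose data depend on $\pi_k$. Every party can compute the messages of all remaining users. Each party $k\ge1$ sends $C=r^2Kb\le r^4/10^4$ bits. By Lemma 6, the guess is right with probability at most $1/M+10^{-4}<2/3$, a contradiction. ∎
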